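# THE NUMBER OF PDE SOLVES IN LINEAR-QUADRATIC OPTIMIZATION UNDER UNCERTAINTY: BLACK-BOX LIMITS OF ADAPTIVE STOCHASTIC COLLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many PDE solves a deterministic black-box method needs, in the worst case, to minimize an expected tracking functional governed by an abstract linear state equation with $M$ uniformly distributed parameters. The data are either $r$ times differentiable or analytic in the parameters. Let $\alpha$ be the control penalty, $\varepsilon^2$ the tolerance for the objective, and $Q_*$ the number of collocation points needed for integration error $\varepsilon\sqrt\alpha$. On a fixed grid the optimal number of solves has order $Q_*\alpha^{-1/2}\log(1/\varepsilon)$. Methods that refine their grid and never coarsen it, such as trust-region collocation on nested sparse grids, save at most a factor of order $\log(1/\varepsilon)$. For analytic data they save only a constant factor. Without this restriction the product becomes a sum: the optimal order is $Q_*+\alpha^{-1/2}\log(1/\varepsilon)$. A logarithmic gap remains in the last statement for $r=M$ and for analytic data with $M=1$. For $r>M$ we also determine, up to a factor $k^2\log(1/\varepsilon)$, the cost of methods that use $k$ grids chosen in advance.

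**Key words.** PDE optimization, uncertainty, stochastic collocation, adaptivity, lower bounds, oracle complexity

**AMS subject classifications.** 49M41, 65K05, 65Y20, 90C15

## 1. Introduction.

Optimization under uncertainty is expensive for two reasons. An expected value requires PDE solves at many collocation points, and an ill-conditioned objective requires many iterations. On a fixed grid these two counts are multiplied. Kouri, Heinkenschloss, Ridzal, and van Bloemen Waanders [8] reduce the product by starting a trust-region method on a small sparse grid and enlarging the grid as the gradient decreases. They report savings by factors between 4 and 14 over a fixed-grid Newton-CG method. They name the high-fidelity objective evaluations as the next target, and address them in [9].

We ask how large the savings can be for linear state equations. Our first result is a lower bound for deterministic black-box methods whose grids only grow. Whatever error indicator, weights, and step computation are used, the two counts are still multiplied in the worst case. This remains true if an exact objective value costs no more than one PDE solve.

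Our second result is that the multiplication can be avoided. We construct a method that keeps returning to coarse grids and uses its finest grid only a bounded number of times. Apart from two borderline cases, its cost has the order of one deterministic control problem plus one quadrature, and no deterministic black-box method does better. Our third result concerns differentiable data with $r>M$ and grids chosen in advance. At fixed accuracy, order $\log\log(1/\alpha)$ different grids are then necessary and sufficient for the optimal cost.

Several earlier lines of work are close to ours. On a fixed grid of $Q$ points with positive weights, the objective is a finite sum. For general smooth convex summands, the deterministic complexity is roughly $Q\alpha^{-1/2}$, and the randomized complexity is roughly $Q+(Q/\alpha)^{1/2}$ [1, 18]. Martin and Nobile [12] apply a finite-sum method to PDE control. Our upper bound can be smaller than both because the summands depend smoothly on the parameter. Such smoothness is used in [5] to make each gradient step cheaper.

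Kouri [7] cycles between sparse-grid levels in multigrid fashion, which is the closest precedent for coarsening. Nobile and Vanzan [14] analyze multilevel quadrature, with the cost of the optimizer entering as an assumption. Paing and Jacot [15] show that convex minimization can cost as little as one accurate gradient when accuracy $\delta$ has price $\delta^{-\gamma}$ with $\gamma>2$. We are not aware of earlier matching bounds jointly in $\alpha$ and $\varepsilon$, or of a lower bound that separates refinement from general multilevel methods.

Our lower bounds combine Nemirovsky's resisting oracle [13], the sharpness of the Chebyshev bound for CG [4], and Bakhvalov's use of functions that vanish at the nodes [2]. Our algorithm builds on the extragradient method [6] and on sliding [10, 11], which evaluates the terms of an operator at different frequencies. We use a single-loop form whose constant does not grow with the number of terms, and combine it with Schulz's iteration [16].

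Section 2 describes the problem class, and Section 3 the algorithms and their cost. Section 4 states the complexity bounds and presents the multilevel algorithm. Section 5 constructs the examples that prove the lower bounds. The upper bounds are proved in the appendix.

## 2. Problem Formulation.

Let $\Gamma=[0,1]^M$, and let $E$ denote integration over $\Gamma$. Let $\mathcal V,\mathcal Z,\mathcal W$ be infinite-dimensional real Hilbert spaces. We consider the linear case of the state equation in [8, Sec. 2],

$$\mathbf A(y)u(y)+\mathbf B(y)z+\mathbf b(y)=0,\qquad y\in\Gamma, \tag{2.1}$$

with an observation operator $\mathbf C\in\mathcal L(\mathcal V,\mathcal W)$ and a target $\bar w$. Put $S(y)=-\mathbf C\mathbf A(y)^{-1}\mathbf B(y)$ and $d(y)=-\mathbf C\mathbf A(y)^{-1}\mathbf b(y)-\bar w$. The control problem is

$$\min_{z\in\mathcal Z}\ J(z)=\frac12E\big[\|S(\cdot)z+d(\cdot)\|^2\big]+\frac\alpha2\|z\|^2. \tag{2.2}$$

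We seek $z$ with $J(z)-\min J\le\varepsilon^2$. Smoothness in $y$ is measured in one of two spaces $F$ of real functions on $\Gamma$.

**(S)** $F=C^r(\Gamma)$ for an integer $r\ge1$. The norm is the largest supremum norm of a partial derivative of order at most $r$. We set $s=r/M$ and $Q(\delta)=\delta^{-1/s}$.

**(A)** $F$ consists of the functions with a bounded holomorphic extension to $\{y\in\mathbb C^M:\operatorname{dist}(y_i,[0,1])<\varrho\text{ for all }i\}$, where $\varrho>0$. The norm is the supremum over this set. We set $Q(\delta)=\log^M(e/\delta)$.

ASSUMPTION 2.1. *For all unit vectors $z\in\mathcal Z$ and $w\in\mathcal W$,*

$$\|\langle w,S(\cdot)z\rangle\|_F\le1\qquad\text{and}\qquad\|\langle w,d(\cdot)\rangle\|_F\le1 .$$

Every such pair $(S,d)$ comes from a uniformly coercive equation (2.1). Take $\mathcal V=\mathcal Z\times\mathcal W$, $\bar w=0$, and

$$\mathbf A(y)u=(u_1,\,u_2-S(y)u_1),\quad \mathbf Bz=(-z,0),\quad \mathbf b(y)=(0,-d(y)),\quad \mathbf Cu=u_2 .$$

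In this realization, a solve with $\mathbf A(y)$ or $\mathbf A(y)^*$ and any right-hand side amounts to one product with $S(y)$ or $S(y)^*$. Our lower bounds therefore also hold for methods that use arbitrary right-hand sides and inspect the full state.

Throughout, $0<\alpha\le1/64$ and $0<\varepsilon\le10^{-3}$. We write

$$a=\sqrt\alpha,\qquad T=1/a,\qquad L=\log(1/\varepsilon),\qquad Q_*=Q(a\varepsilon).$$

The constants in $\lesssim$ and $\asymp$ depend only on $F$. Note that $Q(\delta/2)\lesssim Q(\delta)$ for $\delta\le1$.

## 3. Stochastic Collocation.

### 3.1. Algorithms and Their Cost.

Collocation methods solve PDEs in batches that share a control.

DEFINITION 3.1. *In a* sweep*, the algorithm fixes a control $z$ and a finite-dimensional subspace $\mathcal W_0\subset\mathcal W$. It then visits one or more points $y\in\Gamma$, which it may choose adaptively. A visit returns $S(y)z$, $d(y)$, and $S(y)^*w$ for one chosen $w\in\mathcal W_0+\operatorname{span}\{S(y)z,d(y)\}$.*

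*An* algorithm *is a deterministic, adaptive sequence of sweeps and exact evaluations of $J$, followed by an output $z$. Each visit and each evaluation of $J$ costs one unit. All other operations are free.*

A visit needs at most three PDE solves, and any single state or adjoint solve can be obtained from a one-point sweep. Thus the definition covers every deterministic black-box method. The cheap evaluations of $J$ only strengthen the lower bounds; our algorithms do not use them.

We compare three minimal worst-case costs for reaching the tolerance on all problems that satisfy Assumption 2.1:

- $N$ is the minimum over all algorithms.
- $N_{\rm ref}$ is the minimum over *refining* algorithms, in which each sweep visits all points visited earlier.
- $N_k$ is the minimum over algorithms in which the point set of each sweep is one of $k$ grids chosen before the first solve.

Fixed-grid Newton-CG is a one-grid algorithm. Algorithms 4.2 and 4.4 of [8], with nested univariate rules and exact objective values, form a refining algorithm. Indeed, a model update is a sweep at the current control, and all its points are retained in the next model. Each CG iteration and each model evaluation is a further sweep over that grid. Reusing stored solutions in the model update after a rejected step changes the count only by a constant factor.

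### 3.2. What a Grid Can Resolve.

The proofs use the space $F$ through the following two lemmas. The first is standard.

LEMMA 3.2. *For $0<\delta\le1$ there are a grid $Y_\delta$ with $|Y_\delta|\lesssim Q(\delta)$ and bounded functions $P_y$, $y\in Y_\delta$, such that $I_\delta f=\sum_{y\in Y_\delta}f(y)P_y$ satisfies $\|f-I_\delta f\|_\infty\le\delta\|f\|_F$. In case (S) the grids are nested.*

*Proof.* In case (S), use tensor interpolation of degree $r$ at equispaced points on each dyadic cube of side $2^{-\ell}$. This has $O(2^{M\ell})$ nested nodes and error $O(2^{-r\ell})$. In case (A), tensor Chebyshev interpolation of degree $q$ has $(q+1)^M$ nodes and error $O(e^{-cq})$. □

Testing with unit vectors shows that $S_\delta=I_\delta S$ and $d_\delta=I_\delta d$ differ from $S$ and $d$ by at most $\delta$ in norm, uniformly on $\Gamma$.

The second lemma provides a function that a smaller grid cannot see. Its sum-of-squares construction is related to the quadrature bounds in [17].

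LEMMA 3.3. *There is $c_0\in(0,1/8]$ with the following property. If $0<\delta\le1/8$ and $Y\subset\Gamma$ has at most $c_0Q(\delta)$ points, then some $h\in F$ satisfies*

$$h|_Y=0,\qquad E[h^2]=1,\qquad E[h]\ge\tfrac12,\qquad \|h\|_F\le\frac1{2\delta}.$$

*Proof.* If $Y$ is empty, take $h=1$. Otherwise let $q$ be the least integer with $D=(2q+1)^M\ge2|Y|$ and $q\ge1$. Then $q\le(2|Y|)^{1/M}$.

Consider the real 1-periodic trigonometric polynomials of degree at most $q$ in each variable. The squares of the elements of any $L^2$-orthonormal basis of this space sum to the constant $D$. Let $\{p_i\}$ be an orthonormal basis of the subspace that vanishes on $Y$. This subspace has dimension at least $D/2$. Hence $g=D^{-1}\sum_ip_i^2$ satisfies $0\le g\le1$ and $E[g]\ge1/2$.

The function $h=g/E[g^2]^{1/2}$ has the first three properties. It has degree at most $2q$ in each variable, and $|h|\le2$. Bernstein's inequalities give $\|h\|_F\le2(4\pi q)^r$ in case (S) and $\|h\|_F\le2e^{4\pi qM\varrho}$ in case (A). Both bounds are at most $1/(2\delta)$ if $c_0$ is small enough. □

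## 4. Complexity Bounds.

### 4.1. The Main Results.

THEOREM 4.1. *For the problem class of Section 2 and the deterministic algorithms of Definition 3.1, the following hold.*

1. *$N_1\asymp T\,L\,Q_*$.*
2. *$N_{\rm ref}\asymp T\,Q_*$ in case (S), and $N_{\rm ref}\asymp T\,L\,Q_*$ in case (A).*
3. *$TL+Q_*\lesssim N\lesssim TL+Q_*+R$, where*

$$R=\begin{cases}TL\log^2(eT)&\text{in case (S) with }r=M,\\ L\log L&\text{in case (A) with }M=1,\\ 0&\text{otherwise.}\end{cases}$$

In the two borderline cases, $R$ is absorbed by the other terms if $\varepsilon\le\log^{-3}(eT)$ or $T\ge\log L$, respectively.

The next theorem describes the passage from the product in part 1 to the sum in part 3.

THEOREM 4.2. *Consider case (S) with $s>1$, and let $\sigma_k=1+s+\dots+s^{k-1}$. With constants independent of $k$,*

$$TQ_*^{1/\sigma_k}+Q_*\ \lesssim\ N_k\ \lesssim\ k^2L\,\big(TQ_*^{1/\sigma_k}+Q_*\big).$$

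*For fixed $\varepsilon$ and $T\to\infty$, the optimal order $N_k=O(T)$ requires $k\gtrsim\log\log T$, and it is attained with $k=O(\log\log T)$.*

For example, a method that computes gradients on a prescribed fine grid and Hessian-vector products on a prescribed coarse grid has $k=2$. Its worst-case cost is at least of order $TQ_*^{1/(1+s)}$.

The lower bounds are proved in Section 5 and the upper bounds in Appendix A.

REMARK 4.3. Let $F$ instead be the space of functions with continuous mixed derivatives up to order $r$ in each variable, and put $s=r$ and $Q(\delta)=\delta^{-1/r}$. Lemma 3.3 holds with functions of $y_1$ alone. Lemma 3.2 holds on nested Clenshaw-Curtis sparse grids, with $|Y_\delta|$ larger by a power of $\log(e/\delta)$ [3]. Hence the bounds of Theorem 4.1 for case (S) hold for this space, with the upper bounds multiplied by a power of $\log(T/\varepsilon)$.

REMARK 4.4. The method of [8] stops on the gradient norm. We have

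$$2\alpha\,(J(z)-\min J)\le\|\nabla J(z)\|^2\le4\,(J(z)-\min J).$$

For a gradient tolerance $\tau\le\min\{\alpha,10^{-6}\}$, the upper bounds therefore apply with $\varepsilon=\tau/2$ and the lower bounds with $\varepsilon=T\tau\le\sqrt\tau$. In case (A), both choices give $L\asymp\log(1/\tau)$ and $Q_*\asymp\log^M(1/\tau)$. For analytic data, Theorem 4.1 thus holds for this stopping rule as well.

### 4.2. The Algorithm.

We interpolate the state instead of applying a quadrature rule to the objective. Every level then gives a skew-adjoint operator, so signs of quadrature weights play no role.

Define $\mathcal S:\mathcal Z\to L^2(\Gamma;\mathcal W)$ by $(\mathcal Sz)(y)=S(y)z$. On $\mathcal X=\mathcal Z\times L^2(\Gamma;\mathcal W)$ put

$$\mathcal K(v,w)=(\mathcal S^*w,-\mathcal Sv),\qquad \mathcal M=aI+\mathcal K,\qquad f=(0,ad).$$

Since $\mathcal K$ is skew-adjoint, $\|\mathcal Mx\|^2=a^2\|x\|^2+\|\mathcal Kx\|^2$ and $\|\mathcal M^{-1}\|\le T$. If $z_*$ solves (2.2), then $x_*=(az_*,\mathcal Sz_*+d)$ solves $\mathcal Mx_*=f$, and $\|x_*\|\le1$. For any $x=(az,w)$,

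$$\|\mathcal Mx-f\|^2\ge a^4\|z-z_*\|^2+a^2\|\mathcal S(z-z_*)\|^2=2a^2\,(J(z)-\min J). \tag{4.1}$$

It therefore suffices to make the residual at most $\sqrt2\,a\varepsilon$.

Define $\mathcal S_\delta,\mathcal K_\delta,\mathcal M_\delta,f_\delta$ in the same way from $S_\delta$ and $d_\delta$. Then $\|\mathcal K-\mathcal K_\delta\|\le\delta$ and $\|f-f_\delta\|\le a\delta$. One application of $\mathcal K_\delta$ is one sweep over $Y_\delta$, because

$$\mathcal S_\delta v=\sum_{y\in Y_\delta}P_y\,S(y)v,\qquad \mathcal S_\delta^*w=\sum_{y\in Y_\delta}S(y)^*E[P_yw].$$

Choose tolerances $1=\delta_0>\delta_1>\dots>\delta_m$ with $\delta_m\le a/8$. Put $D_1=\mathcal K_{\delta_1}$ and $D_\ell=\mathcal K_{\delta_\ell}-\mathcal K_{\delta_{\ell-1}}$ for $\ell\ge2$. Each $D_\ell$ is skew-adjoint with norm at most $\lambda_\ell=2\delta_{\ell-1}$. Set

$$\Sigma=\sum_{\ell=1}^m\sqrt{\delta_{\ell-1}Q(\delta_\ell)} .$$

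Let $n_\ell$ be the least element of $\{1,2,4,\dots\}$ with $n_\ell\ge32T\Sigma\sqrt{\delta_{\ell-1}/Q(\delta_\ell)}$, and let $n=\max_\ell n_\ell$. Level $\ell$ will be updated $n_\ell$ times.

ALGORITHM 4.5. **Multirate Collocation Solver:**

1. **Initialization:** Given $g\in\mathcal X$, set $c_1=\dots=c_m=0$.
2. **Iteration:** For $t=1,\dots,n$ do the following.
   - Compute $x_t$ from the stored vectors $c_\ell$ and $D_\ell c_\ell$ by solving
   $$ax_t-g+\sum_{\ell=1}^m\big[D_\ell c_\ell+\lambda_\ell(x_t-c_\ell)\big]=0. \tag{4.2}$$
   - For each $\ell$ such that $n/n_\ell$ divides $t$, let $\bar x$ be the mean of the last $n/n_\ell$ iterates. Replace $c_\ell$ by $\bar x-\lambda_\ell^{-1}D_\ell(\bar x-c_\ell)$, and recompute $D_\ell c_\ell$.
3. **Output:** Return $\mathcal Pg=n^{-1}\sum_{t=1}^nx_t$.

Solving (4.2) is a division by a scalar and needs no PDE solve. We call a linear map $\mathcal P$ an *$\eta$-solver* if $\|I-\mathcal M\mathcal P\|\le\eta$.

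PROPOSITION 4.6. *Algorithm 4.5 is a $\frac14$-solver. It uses only the grids $Y_{\delta_1},\dots,Y_{\delta_m}$, and its cost is $\lesssim T\Sigma^2+\sum_\ell Q(\delta_\ell)$.*

Higher accuracy is obtained recursively. From an $\eta$-solver $\mathcal P$ we form

$$\mathcal P'g=\mathcal Pg+\mathcal P(g-\mathcal M_\delta\mathcal Pg),\qquad\delta=a\eta^2/4. \tag{4.3}$$

This takes two applications of $\mathcal P$ and one sweep. The appendix shows that $\mathcal P'$ is a $2\eta^2$-solver and that the recursion attains the upper bound in part 3 of Theorem 4.1.

## 5. Worst-Case Examples.

The main example contains an ill-conditioned least-squares problem whose forcing term vanishes on coarse grids. Work on that subproblem can begin only after a fine grid has exposed the forcing. A refining algorithm must then carry the fine grid through all remaining iterations.

### 5.1. A Slowly Solvable Least-Squares Problem.

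The following lemma is a form of the classical worst case for CG [4, 13].

LEMMA 5.1. *Let $\beta\ge2a$ and let $j\ge0$ be an integer. There is a lower bidiagonal matrix $G\in\mathbb R^{(j+1)\times(j+1)}$ with $\|G\|\le\beta$ such that $H=G^\top G+a^2I$ and $\zeta_*=H^{-1}G^\top e_1$ satisfy*

$$\|\zeta-\zeta_*\|_H^2\ge\tfrac12e^{-8ja/\beta}\qquad\text{whenever }\zeta_{j+1}=0 .$$

*Proof.* For $j=0$ take $G=\beta$. For $j\ge1$, let $\xi_0,\dots,\xi_j$ be the extreme points of the Chebyshev polynomial $\mathsf C_j$, transplanted to $[2a^2,\beta^2]$. Let $l_i$ be their Lagrange polynomials. The numbers $l_i(0)$ are nonzero and alternate in sign. Hence, with $u=\sqrt2\,a/\beta\le2^{-1/2}$,

$$\Lambda:=\sum_i|l_i(0)|=\mathsf C_j\Big(\frac{1+u^2}{1-u^2}\Big)\le\Big(\frac{1+u}{1-u}\Big)^j\le e^{4ja/\beta}.$$

Put $\pi_i=|l_i(0)|/\Lambda$. If $p$ has degree at most $j$ and $p(0)=1$, then $1=\sum_il_i(0)p(\xi_i)$. The Cauchy-Schwarz inequality gives

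$$\sum_i\pi_i\,p(\xi_i)^2\ge\Lambda^{-2}. \tag{5.1}$$

Let $\Delta=\operatorname{diag}(\sqrt{\xi_i-a^2})$, and let $b=(\sqrt{\pi_i})_i$, which is a unit vector. Gram-Schmidt orthonormalization of $b,\Delta^2b,\dots,\Delta^{2j}b$ and of $\Delta b,\Delta^3b,\dots,\Delta^{2j+1}b$ gives orthogonal matrices $U$ and $V$. The matrix $G=U^\top\Delta V$ is lower bidiagonal, $\|G\|\le\beta$, and $Ue_1=b$.

If $\zeta_{j+1}=0$, then $(V\zeta)_i=q(\xi_i)(\Delta b)_i$ for a polynomial $q$ of degree less than $j$. Also $(V\zeta_*)_i=(\Delta b)_i/\xi_i$. Therefore

$$\|\zeta-\zeta_*\|_H^2=\sum_i\pi_i\,\frac{\xi_i-a^2}{\xi_i}\,\big(1-\xi_iq(\xi_i)\big)^2\ge\frac1{2\Lambda^2},$$

by (5.1) and $\xi_i\ge2a^2$. □

### 5.2. The Infinite-Dimensional Problems.

Take orthonormal vectors $v_0,\dots,v_{j+1}\in\mathcal Z$ and $w_0,\dots,w_{j+1}\in\mathcal W$. For $z\in\mathcal Z$ write $t=a\langle z,v_0\rangle$ and $\zeta=(\langle z,v_i\rangle)_{i=1}^{j+1}$. With $G$ from Lemma 5.1, define

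$$S(y)z=t\,w_0-\gamma\,t\,h(y)\,w_1+\chi(y)\sum_{i=1}^{j+1}(G\zeta)_i\,w_i,\qquad d(y)=-w_0. \tag{5.2}$$

Here $h$ comes from Lemma 3.3 for some $\delta$ and $Y$. We use two choices of the parameters.

- **Type I (hidden forcing):** $0<\gamma\le1$, $\delta=a\gamma$, $\beta=1/2$, and $\chi=1$.
- **Type II (hidden operator):** $\gamma=1$, $2a\le\delta\le1/8$, $\beta=\delta$, and $\chi=h$.

LEMMA 5.2. *Both types satisfy Assumption 2.1. If $z\perp v_{j+1}$, then*

$$J(z)-\min J\ge\big(\gamma e^{-4ja/\beta}/24\big)^2 .$$

*Proof.* The first and third terms of (5.2) act between mutually orthogonal subspaces. For unit vectors $z$ and $w$ we thus have

$$\|\langle w,S(\cdot)z\rangle\|_F\le\max\{a,\beta\|\chi\|_F\}+a\gamma\|h\|_F\le\tfrac12+\tfrac12 .$$

The condition on $d$ holds because $\|1\|_F=1$.

Put $\mu=E[\chi h]\in[\frac12,1]$. Since $E[\chi^2]=E[h^2]=1$,

$$2J(z)=(t-1)^2+\gamma^2t^2-2\mu\gamma t\,(G\zeta)_1+\|G\zeta\|^2+a^2\|z\|^2. \tag{5.3}$$

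We have $a^2\|z\|^2\ge t^2+a^2\|\zeta\|^2$, with equality on the span of the $v_i$. Moreover $\|\zeta_*\|_H\le1$, so $\kappa=2+\gamma^2(1-\mu^2\|\zeta_*\|_H^2)$ lies in $[2,3]$. Completing squares gives

$$2\,(J(z)-\min J)\ge\kappa\,(t-1/\kappa)^2+\|\zeta-\mu\gamma t\,\zeta_*\|_H^2 .$$

If $t\le1/6$, the first term is at least $1/18$. If $t>1/6$ and $\zeta_{j+1}=0$, Lemma 5.1 bounds the second term below by $\gamma^2e^{-8ja/\beta}/288$. □

### 5.3. Counting Sweeps.

PROPOSITION 5.3. *Consider an algorithm with finite worst-case cost that reaches the tolerance on every problem satisfying Assumption 2.1.*

*(i) Let $24\varepsilon<\gamma\le1$. Call a sweep active if, by its end, the algorithm has visited more than $c_0Q(a\gamma)$ distinct points in total. On some problem the algorithm performs at least $\frac T8\log\frac{\gamma}{24\varepsilon}$ active sweeps.*

*(ii) Let $2a\le\delta\le1/8$, and let $Y$ have at most $c_0Q(\delta)$ points. Call a sweep active if it visits a point outside $Y$. On some problem the algorithm performs at least $\frac{\delta T}4\log\frac1{24\varepsilon}$ active sweeps.*

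*Proof.* Use type I for (i) and type II for (ii). In both cases the claimed bound is $X=\frac{\beta}{4a}\log\frac{\gamma}{24\varepsilon}>0$. Let $j=\lceil X\rceil-1$, so that $\gamma e^{-4ja/\beta}>24\varepsilon$. Fix $G$, $v_0$, and $w_0$. We choose the other data while the algorithm runs.

*Choice of the data.* In (ii), $h$ is fixed at the start. In (i), we wait until the algorithm requests a point that would bring the number of distinct points above $c_0Q(a\gamma)$. We then let $Y$ be the set of points visited so far and choose $h$.

For $i\le j$, we choose $v_i$ and $w_i$ as soon as a sweep is known to be the $i$th active one. The unit vector $v_i$ is taken orthogonal to $v_0,\dots,v_{i-1}$ and to all controls submitted so far. These include the control of the current sweep and all arguments of $J$. The unit vector $w_i$ is taken orthogonal to $w_0,\dots,w_{i-1}$ and to all subspaces $\mathcal W_0$ submitted so far. These are finitely many conditions in infinite-dimensional spaces.

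*The answers depend only on data already chosen.* Before the first active sweep is recognized, every submitted control has $\zeta=0$, and every visited point has $h(y)=0$. The answers are $S(y)z=tw_0$ and $S(y)^*w=a\langle w,w_0\rangle v_0$. By (5.3), $J(z)$ does not depend on $h$.

Suppose next that $h$ and the vectors up to $v_i,w_i$ have been chosen, where $i\ge1$. In the $i$th active sweep, $\zeta$ is supported on its first $i-1$ entries. Since $G$ is lower bidiagonal, $S(y)z$ is a known combination of $w_0,\dots,w_i$. The adjoint input $w$ is then orthogonal to all later vectors $w_l$. Hence $S(y)^*w$ is a known combination of $v_0,\dots,v_i$.

In (ii), a visit to a point of $Y$ involves only $v_0$ and $w_0$, at any time. Finally, an argument of $J$ is orthogonal to every $v_l$ chosen later, so (5.3) determines the value.

*Conclusion.* At any moment we can complete the data by the same rules, taking $Y$ to be the set of visited points if $h$ has not been chosen. This gives a problem that reproduces all answers so far. Since the cost is bounded, the algorithm either begins a $(j+1)$st active sweep or stops before doing so.

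If it stops, complete the data with $v_{j+1}$ also orthogonal to the output. Lemma 5.2 shows that the tolerance is missed, which is a contradiction. Thus on some problem there are at least $j+1\ge X$ active sweeps. □

### 5.4. The Lower Bounds.

*Proof of the lower bounds in Theorem 4.1.* We apply Proposition 5.3(i) with three values of $\gamma$.

With $\gamma=1$, some problem requires $\gtrsim TL$ sweeps. With $\gamma=48\varepsilon$, some problem requires an active sweep, and hence more than $c_0Q(48a\varepsilon)\gtrsim Q_*$ distinct points. Therefore $N\gtrsim TL+Q_*$. A one-grid algorithm uses the same grid on both problems, so $N_1\gtrsim TLQ_*$.

In a refining algorithm, every active sweep costs more than $c_0Q(a\gamma)$. The choice $\gamma=48\varepsilon$ gives $N_{\rm ref}\gtrsim TQ_*$. In case (A), take $\gamma=\sqrt\varepsilon$. Then $\log(\gamma/(24\varepsilon))\gtrsim L$ and $Q(a\gamma)\ge2^{-M}Q_*$. Hence $N_{\rm ref}\gtrsim TLQ_*$. □

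*Proof of the lower bounds in Theorem 4.2.* Let a $k$-grid algorithm have worst-case cost $\omega T$. Discard any grid that is never used; lowering $k$ only strengthens the claim. Order the remaining grids by their sizes $q_1\le\dots\le q_k\le\omega T$, and put $m_\ell=q_1+\dots+q_\ell$. The preceding proof gives $\omega\gtrsim m_1\ge1$ and $m_k\gtrsim Q_*$.

For $\ell\ge2$, let $Y$ be the union of the first $\ell-1$ grids, and put $\delta=(c_0/m_{\ell-1})^s\le1/8$. Then $|Y|\le c_0Q(\delta)$. If $\delta\ge2a$, Proposition 5.3(ii) forces $\gtrsim\delta T$ sweeps of size at least $q_\ell$, so $\omega\gtrsim\delta q_\ell$. If $\delta<2a$, the same inequality follows from $q_\ell\le\omega T$.

Since $s>1$ and $\omega\gtrsim1$, we obtain $m_\ell\le C\omega\,m_{\ell-1}^s$ with $C$ independent of $k$. We may also assume $m_1\le C\omega$. By induction, $m_k\le(C\omega)^{\sigma_k}$, and therefore $\omega\gtrsim Q_*^{1/\sigma_k}$. Together with $N_k\ge N\gtrsim Q_*$, this proves the lower bound.

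If $\omega=O(1)$, then $\sigma_k$ is at least a constant multiple of $\log T$. Hence $k\gtrsim\log\log T$ for large $T$. □

## 6. Conclusions.

In the worst case, a refining method pays for a fine grid in a number of iterations proportional to $\alpha^{-1/2}$. Better error indicators and cheaper objective evaluations do not change this. Returning to coarse grids does: outside the two borderline cases, the costs of optimization and integration can be made additive, and the sum is optimal. Whether the term $R$ in Theorem 4.1 is necessary remains open.

These are worst-case results for the abstract linear problem class and for deterministic methods that see it through solves. They do not exclude faster convergence on a particular PDE, preconditioners built from its structure, or gains from randomization. We count solves and not vector operations, and we have not tested Algorithm 4.5 numerically. Nonlinear state equations are not covered by the upper bounds.

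## Appendix A. Proofs of the Upper Bounds.

We first analyze Algorithm 4.5. We then show how its accuracy is raised, once by the recursion (4.3) and once by ordinary defect correction. The upper bounds follow by choosing the tolerances.

LEMMA A.1. *Let $\theta=\sum_\ell\lambda_\ell/n_\ell$. The output $\hat x$ of Algorithm 4.5 satisfies*

$$\|\hat x\|\le T\|g\|\qquad\text{and}\qquad\|\mathcal M_{\delta_m}\hat x-g\|\le2\theta T\|g\| .$$

*Proof.* Fix $u\in\mathcal X$ and a level $\ell$, whose subscript we drop for the moment. Consider one block of $n/n_\ell$ steps on which $c$ is constant. Let $\bar x$ be the mean iterate of the block and $c^+$ the updated vector. The update rule gives

$$Dc+\lambda(\bar x-c)=D\bar x+\lambda(c^+-c),\qquad\|c^+-\bar x\|\le\|c-\bar x\| .$$

The inequality implies

$$2\langle c^+-c,\bar x-u\rangle=\|c^+-u\|^2-\|c-u\|^2+\|c-\bar x\|^2-\|c^+-\bar x\|^2\ge\|c^+-u\|^2-\|c-u\|^2 .$$

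The function $x\mapsto\langle Dc+\lambda(x-c),x-u\rangle$ is convex, and $\langle D\bar x,\bar x\rangle=0$. Its mean over the iterates of the block is therefore at least

$$-\langle D\bar x,u\rangle+\frac\lambda2\big(\|c^+-u\|^2-\|c-u\|^2\big).$$

Average over the $n_\ell$ blocks. The norms telescope, the initial $c_\ell$ is zero, and $\langle D_\ell\hat x,\hat x\rangle=0$. Writing $c_{\ell,t}$ for the vector used at step $t$, we get

$$\frac1n\sum_{t=1}^n\langle D_\ell c_{\ell,t}+\lambda_\ell(x_t-c_{\ell,t}),x_t-u\rangle\ge\langle D_\ell\hat x,\hat x-u\rangle-\frac{\lambda_\ell}{2n_\ell}\|u\|^2 .$$

By convexity, the mean of $\langle ax_t-g,x_t-u\rangle$ is at least $\langle a\hat x-g,\hat x-u\rangle$. Add these inequalities and use (4.2). With $\rho=\mathcal M_{\delta_m}\hat x-g$, the result is

$$\langle\rho,\hat x-u\rangle\le\frac\theta2\|u\|^2\qquad\text{for all }u\in\mathcal X .$$

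The choice $u=0$ gives $a\|\hat x\|^2\le\langle g,\hat x\rangle$, which proves the first claim. The choice $u=-\rho/\theta$ gives $\|\rho\|^2\le2\theta\|\rho\|\,\|\hat x\|$, which proves the second. □

*Proof of Proposition 4.6.* The algorithm is linear in $g$, and the choice of $n_\ell$ gives $\theta\le a/16$. By Lemma A.1,

$$\|\mathcal M\hat x-g\|\le(2\theta+\delta_m)\,T\|g\|\le\tfrac14\|g\| .$$

The operator $D_\ell$ is applied $2n_\ell$ times, each time at cost $\lesssim Q(\delta_\ell)$. Since $n_\ell\le1+64T\Sigma\sqrt{\delta_{\ell-1}/Q(\delta_\ell)}$, the cost bound follows. □

LEMMA A.2. *If $\mathcal P$ is an $\eta$-solver with $\eta\le1$, then the map $\mathcal P'$ in (4.3) is a $2\eta^2$-solver.*

*Proof.* We have $\|\mathcal M\mathcal P\|\le2$ and $\|\mathcal P\|\le2T$. Moreover,

$$I-\mathcal M\mathcal P'=(I-\mathcal M\mathcal P)^2+\mathcal M\mathcal P(\mathcal M_\delta-\mathcal M)\mathcal P .$$

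The norm of the right-hand side is at most $\eta^2+4T\delta=2\eta^2$. □

*Proof of the upper bound in Theorem 4.1, part 3.* Use Algorithm 4.5 with $\delta_\ell=2^{-\ell}$ and $m=\lceil\log_2(8T)\rceil$. Since $\delta_{\ell-1}\ge a/8$ for $\ell\le m$, we have $\sum_\ell Q(\delta_\ell)\le8T\Sigma^2$. One application thus costs $\lesssim T\Sigma^2$, where

$$T\Sigma^2\lesssim\begin{cases}T&\text{in case (A), and in case (S) with }s>1,\\ T\log^2(eT)&\text{in case (S) with }s=1,\\ T^{1/s}&\text{in case (S) with }s<1.\end{cases} \tag{A.1}$$

Let $p=\lceil\log_2\log_2(1/\varepsilon)\rceil$ and $\eta_i=\frac12\varepsilon^{2^{-i}}$. Then $2^p\lesssim L$, $\eta_p\ge\frac14$, and $2\eta_{i+1}^2=\eta_i$. Applying Lemma A.2 $p$ times gives an $\frac\varepsilon2$-solver $\mathcal P_0$. The vector $x=\mathcal P_0f_{\varepsilon/2}$ satisfies

$$\|\mathcal Mx-f\|\le\frac\varepsilon2\,a\Big(1+\frac\varepsilon2\Big)+\frac{a\varepsilon}2\le\sqrt2\,a\varepsilon .$$

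By (4.1), it yields a control within the tolerance.

The recursion calls Algorithm 4.5 $2^p$ times. For each $i<p$, it also performs $2^i$ sweeps with tolerance $a\varepsilon^{2^{-i}}/16$. Including the sweep for $f_{\varepsilon/2}$, the total cost is

$$\lesssim LT\Sigma^2+\sum_{i=0}^{p-1}2^i\,Q\big(a\varepsilon^{2^{-i}}\big). \tag{A.2}$$

In case (S), the term $i=0$ is $Q_*$. The remaining terms sum to at most $2^p\varepsilon^{1/(2s)}Q_*\lesssim Q_*$. For $s<1$ we also have $LT^{1/s}=L\varepsilon^{1/s}Q_*\lesssim Q_*$. Together with (A.1), this proves the claim.

In case (A), the sum in (A.2) equals

$$\sum_{i<p}2^i\big(\log(eT)+2^{-i}L\big)^M\lesssim L\log^M(eT)+L^M\sum_{i<p}2^{-i(M-1)} .$$

The first term is $\lesssim TL$. The second is $\lesssim Q_*$ for $M\ge2$ and $\lesssim L\log L$ for $M=1$. □

For the restricted classes of algorithms, ordinary defect correction suffices.

LEMMA A.3. *Let $x^0=0$ and*

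$$x^{i+1}=x^i+\mathcal P_i\,(f_{\tau_i}-\mathcal M_{\tau_i}x^i),$$

*where each $\mathcal P_i$ is a $\frac14$-solver and $\tau_i\le2^{-i}a/16$. Then $\|f-\mathcal Mx^i\|\le2^{-i}a$ for all $i$.*

*Proof.* The claim holds for $i=0$. If it holds for $i$, then $\|x^i\|\le\|x_*\|+1\le2$. The computed residual therefore differs from the exact one by at most $3\tau_i$. It follows that

$$\|f-\mathcal Mx^{i+1}\|\le3\tau_i+\tfrac14\big(2^{-i}a+3\tau_i\big)\le\tfrac{31}{64}\,2^{-i}a .\qquad\square$$

*Proof of the remaining upper bounds.* By (4.1), $\lceil\log_2(1/\varepsilon)\rceil$ steps of Lemma A.3 suffice. The tolerance $\tau_*=a\varepsilon/16$ is admissible in each of these steps.

For $N_1$, take $\tau_i=\tau_*$, and use Algorithm 4.5 with $m=1$ and $\delta_1=\tau_*$. Each step costs $\lesssim TQ_*$, so $N_1\lesssim TLQ_*$. A one-grid algorithm is refining, so this also bounds $N_{\rm ref}$ in case (A).

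For $N_{\rm ref}$ in case (S), take $\tau_i=2^{-i}a/16$, with $m=1$ and $\delta_1=\tau_i$ in step $i$. The grids are nested, and the cost is $\lesssim T\sum_iQ(\tau_i)\lesssim TQ_*$. This completes the proof of Theorem 4.1.

For $N_k$, take $\tau_i=\tau_*$, $m=k$, and $\delta_\ell=\tau_*^{\sigma_\ell/\sigma_k}$, where $\sigma_0=0$. Since $\sigma_\ell=1+s\sigma_{\ell-1}$,

$$\delta_{\ell-1}Q(\delta_\ell)=Q(\tau_*)^{1/\sigma_k}\qquad\text{for every }\ell .$$

By Proposition 4.6, each step costs $\lesssim k^2TQ_*^{1/\sigma_k}+kQ_*$. This gives the upper bound in Theorem 4.2.

Finally, fix $\varepsilon$ and $\vartheta\in(1,s)$. For $\ell\ge1$ take instead $\delta_\ell=\max\{2^{-\vartheta^\ell},\tau_*\}$, stopping at the first index $k$ with $\delta_k=\tau_*$. Then $k=O(\log\log T)$. For $\ell\ge2$,

$$\delta_{\ell-1}Q(\delta_\ell)\le2^{-\vartheta^{\ell-1}(1-\vartheta/s)},$$

and the term $\ell=1$ is bounded, so $\Sigma=O(1)$. The total cost is $O(T+kT^{1/s})=O(T)$. □
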